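# Memorization Capacity of Multi-Head Attention under Token Erasures

Claude

*Autonomous unpublished manuscript*

## Abstract

An attention layer with $H$ heads and $n$ context tokens can memorize $H(n-1)+1$ examples, even when all examples have the same context. The tokens then serve as memory cells. We ask how much of this memory remains if every prediction must survive the erasure of any $s$ tokens. Repetition suggests about $Hn/s$, while an ideal erasure code would give $H(n-s)$. For fully saturated heads, a shared context and $H$ at most polynomial in $n$, we prove that the answer is $\Theta(Hn\min\{1,(\log H)/s\})$, for $s$ up to a constant fraction of $n$. In particular, a small multiple of $\log H$ erasures costs almost nothing. For worst-case contexts this coding gain disappears, and the capacity is $(1+o(1))Hn/s$. Both laws extend to arbitrary softmax patterns with fixed value weights once $s\gg H^3\log H$.

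## 1 Introduction

Transformers are often run on part of their input: image patches are dropped, tokens are pruned, and cache entries are evicted. Memorization guarantees, on the other hand, assume that the whole context is present.

This matters for the theorem of Mahdavi, Liao and Thrampoulidis (2024). Under two linear independence assumptions, they show that a multi-head attention (MHA) layer fits arbitrary real labels on $H(n-1)+1$ examples. The factor $n$ appears even if the context says nothing about the example, because each token holds one stored number per head. A natural question follows: *can attention protect these numbers by an erasure code, or must it repeat them?*

The obstacle is decoding. The layer is not told which tokens are missing. Each head simply moves its attention to the tokens that remain, and these moves alone must repair the output. Our contributions are the following.

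- For a shared context, we show that $H$ heads gain a factor of order $\log\min(H,n)$ over repetition. A $1-\eta$ fraction of the erasure-free guarantee survives $\Omega_\eta(\log\min(H,n))$ erasures, under the same assumptions on the data.

- We prove that the gain is at most $O(\log H)$. If an output survives any $s$ erasures, it is typically a sum of one value per head, taken from a random $O((\log H)/s)$ fraction of the tokens. This holds for every $s$ if the heads are saturated, and for $s\ge 64H^3\ln(4H)$ in general.

- For contexts that vary between examples, we show that the worst-case capacity is asymptotically $Hn/s$, including the constant.

- We examine the role of saturation. Finite logits cannot protect even two labels on a shared context exactly against $H$ erasures. We also give two constructions that explain the conditions in our general softmax bounds.

## 2 Related Work

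**Memorization in Transformers.** The closest work is Mahdavi et al. (2024). We use their model, their assumptions, and their device of a large rank-one term that vanishes on a chosen group of queries. Later capacity bounds include Dana et al. (2025), Kajitsuka and Sato (2024), and Nichani et al. (2024). To our knowledge, capacity under token erasures has not been studied. Clearing the softmax denominators gives a polynomial of degree $H$, an observation behind the parity lower bounds of Rajaraman et al. (2026). We also use it, but it does not suffice here, because denominators vanish in the saturated limit.

**Removing tokens.** Work on cache compression asks how well a given attention computation can be approximated from a smaller cache (e.g., Haverbeck et al., 2026). Wang et al. (2026) study random eviction empirically. In our problem the weights are designed first, and an adversary then chooses the missing tokens.

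**Codes and rankings.** Our code is a standard sparse parity-check code with a peeling decoder (Sipser and Spielman, 1996; Luby et al., 2001). That signed combinations of rankings represent arbitrary choice rules is known (Dogan and Yildiz, 2021). We prove the quantitative integer version that we need by inclusion–exclusion, in the manner of Block and Marschak (1960). Bounding a rate by decoding from a random subset follows Katz and Trevisan (2000). The limits of softmax in Appendix B are the conditional probability systems of Myerson (1986).

## 3 Problem Setup

**Notation.** We write $[n]=\{1,\dots,n\}$, $\delta_i$ for a standard basis vector, and $\log$ for the base-two logarithm. A *ranking* $\pi$ is a linear order, and $\pi(A)$ is the first element of a nonempty set $A$.

An example has a context $E\in\mathbb R^{n\times d}$ with rows $x_1,\dots,x_n$, a query $q\in\mathbb R^d$, and a label $y\in\mathbb R$. Head $h$ has a key–query matrix $W_h$ of rank at most $d_h$, and a vector $v_h\in\mathbb R^d$ that combines its value, output and read-out weights. Its logits and values are
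$$\alpha_{hi}=x_i^\top W_hq,\qquad v_{hi}=x_i^\top v_h .$$
Throughout, $n<d$ and $d_h\ge n$. Erasing a token masks it in every head, and the query is always kept. If the nonempty set $A\subseteq[n]$ survives, the output is
$$f(A)=\sum_{h=1}^H\frac{\sum_{i\in A}e^{\alpha_{hi}}v_{hi}}{\sum_{i\in A}e^{\alpha_{hi}}}. \tag{1}$$
A superscript $(t)$, with $t\in[T]$, indicates the example.

**Lemma 1.** *A polynomial of degree at most $r$ that vanishes at all points of $\{0,1\}^m$ with at most $r$ zeros vanishes on $\{0,1\}^m$.*

*Proof.* Expand it multilinearly in the variables $1-\mu_i$. The coefficients vanish by induction on the degree. ∎

This already shows that exact recovery with finite logits is too much to ask.

**Proposition 1.** *Let $H<n$. If (1) equals $y$ whenever $|A|\ge n-H$, then $y=x_i^\top\sum_hv_h$ for every $i$.*

*Proof.* Multiply $f(A)-y$ by its $H$ positive denominators. The result has degree at most $H$ in the indicator vector of $A$. Apply Lemma 1 and take $A=\{i\}$. ∎

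Two examples with the same context would therefore need the same label. We consequently allow the softmax to saturate.

**Definition 1.** Let $0\le s<n$. A training set is *memorized with $s$ erasures* if there are fixed vectors $v_1,\dots,v_H$ and a sequence of key–query weights along which
$$f^{(t)}(A)\to y^{(t)}\qquad\text{for all }t\in[T]\text{ and }|A|\ge n-s .$$
It is memorized by *hard attention* if the sequence can be taken as $(cW_h)_h$ with $c\to\infty$, where the $n$ logits of each head are distinct on each example.

Under hard attention each head has an example-dependent ranking $\pi_h$, and the limiting output is $\sum_hv_{h,\pi_h(A)}$. The general definition also allows unsaturated and partly saturated heads.

## 4 Main Results

We adopt the assumptions of Mahdavi et al. (2024).

**Assumption 1.** Any $n$ or fewer of the queries are linearly independent.

**Assumption 2.** Every context has rank $n$.

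Let $C$ be the largest $T$ such that every training set of at most $T$ examples satisfying these assumptions is memorized with $s$ erasures by $H$ heads. Define $C_{\rm sh}$ in the same way for training sets with a shared context. The versions for hard attention satisfy $C^{\rm hard}\le C$ and $C^{\rm hard}_{\rm sh}\le C_{\rm sh}$. Put
$$s_0=\lceil 64H^3\ln(4H)\rceil .$$

**Theorem 1.** *Let $m=\min(H,n)$.*

*(a) For every $\eta>0$ there is $c>0$ such that $C_{\rm sh}^{\rm hard}\ge(1-\eta)Hn$ whenever $s+1\le c\log m$.*

*(b) There is an absolute $c>0$ such that, for $H\ge2$ and $s+1\le cn$,*
$$C_{\rm sh}^{\rm hard}\ge c\,Hn\min\Big\{1,\frac{\log m}{s+1}\Big\}.$$

*(c) Conversely,*
$$C_{\rm sh}^{\rm hard}\le Hn\min\Big\{1,\frac{2\ln(2H)}{s+1}\Big\}\ \text{ for all }s,\qquad C_{\rm sh}\le \frac{8Hn\ln(4H)}{s}\ \text{ for }s\ge s_0 .$$

Parts (b) and (c) agree up to constants when $H\le n^{O(1)}$. Two settings illustrate the theorem.

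1. Fix $s$ and let $H,n\to\infty$. Repetition loses a factor $s+1$, whereas part (a) retains $(1-o(1))Hn$ examples.
2. Let $s=\varepsilon n$ for a small constant $\varepsilon$, fix $H\ge2$, and let $n\to\infty$. Then $C_{\rm sh}=\Theta(\varepsilon^{-1}H\log H)$. A longer context no longer increases the order of the capacity.

### 4.1 Proof of Theorem 1

We prove (a) and (b) here, and (c) in Section 4.2. We first build a module of heads that evaluates linear decoders. We then choose a code, route each query to its codeword, and count.

*Step 1. Decoding by rankings.* A *decoder* of length $N$ and size $\Gamma$ assigns to each nonempty $B\subseteq[N]$ an integer vector $c(B)$ that is supported on $B$, has coordinate sum zero, and satisfies $\|c(B)\|_1\le\Gamma$.

**Proposition 2.** *For integers $R,N\ge2$ and $\Gamma\ge1$ there are positive integers $K,H_0$ with*
$$(1-1/R)H_0\le K\le H_0\le(4\cdot3^N\Gamma)^{R+1}$$
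*and the following property. For any $u_1,\dots,u_K\in\mathbb R^d$ there are $v_1,\dots,v_{H_0}\in\mathbb R^d$ such that:*

*(i) $\sum_hv_h=0$.*

*(ii) For each $\kappa\in[K]$ and each decoder $c$ of length $N$ and size $\Gamma$, there are rankings $\pi_h$ of $[N]$ with*
$$\sum_h v_h^\top z_{\pi_h(B)}=\sum_{b\in B}c_b(B)\,u_\kappa^\top z_b$$
*for all nonempty $B$ and all vectors $z_b\in\mathbb R^d$.*

The proof is in Appendix A. We call these $H_0$ heads a *module*. Although one decoder uses exponentially many heads, the module stores almost one vector per head.

We apply the proposition to $N$ disjoint *blocks* of tokens. A ranking of $[N]$ ranks the tokens block by block, by increasing index inside each block, with spare tokens last. In (ii), $B$ is then the set of blocks with a survivor, and $z_b$ is the first survivor of block $b$. By (i), a module outputs zero whenever all its heads use the same ranking.

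*Step 2. A code with small decoders.*

**Lemma 2.** *For integers $R\ge8$ and $g\ge1$, there is a linear encoder $\mathbb R^k\to\mathbb R^N$ with $g<N\le17R^2g$ and $(1-5/R)N\le k\le N$, with the following property. For each $l\in[k]$ there is a decoder $c$ of size $2^gN$ such that, whenever $|B|\ge N-g$, the inner product of $c(B)$ with any codeword is entry $l$ of its message.*

The proof is in Appendix E. Apply Proposition 2 with this $N$ and $\Gamma=2^gN$. Then $H_0N\le2^{\gamma g}$ for some $\gamma=\gamma(R)$. We will choose $g$ so that $H_0N<n$. Set $\beta=\lceil(s+1)/(g+1)\rceil$, so that $s$ erasures destroy at most $g$ blocks of $\beta$ tokens.

*Step 3. Routing the queries.* We show that, when $H\ge H_0$,
$$C_{\rm sh}^{\rm hard}\ge\Big(\Big\lfloor\frac H{H_0}\Big\rfloor-1\Big)\Big\lfloor\frac n{\beta N}\Big\rfloor Kk. \tag{2}$$

The queries are pairwise independent. Hence there are linear forms $a,b$ such that all $a(q^{(t)})$ are nonzero and the ratios $b(q^{(t)})/a(q^{(t)})$ are distinct. Assign at most $\lfloor n/\beta N\rfloor Kk$ examples to each module, keeping the sign $\sigma$ of $a(q^{(t)})$ constant within a module. Separating the two signs costs at most one module.

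Fix a module. Sort its examples by their ratios and cut them into consecutive groups $G_1,\dots,G_r$ of size at most $Kk<n$, where $r\le n/\beta N$. Partition the tokens into $r$ *regions*, each containing $N$ blocks of size $\beta$.

Arrange the labels of $G_j$ into $K$ messages of length $k$, padding with zeros. By Assumption 2, we can choose $u_\kappa$ whose values on the blocks of region $j$ spell out the codeword of the $\kappa$-th message, for all $j$ at once. Proposition 2 gives the value vectors. For each $t\in G_j$, it also gives rankings of region $j$ that recover $y^{(t)}$ after any $s$ erasures. It remains to realize these rankings.

Let $\tau_l$ separate the ratios of $G_l$ from those of $G_{l+1}$, and set
$$\rho_j=\sigma\sum_{l<j}(b-\tau_la).$$
For $t\in G_j$, the unique largest of $\rho_1(q^{(t)}),\dots,\rho_r(q^{(t)})$ is the $j$-th. Perturb these forms slightly so that their values are also distinct on every training query.

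By Assumption 1, some linear form $\ell_j$ vanishes on the queries of $G_j$ and on no other query. For token $i$ in region $j$, use the logit
$$\alpha_{hi}(q)=\lambda^2\rho_j(q)+\lambda\, i\,\ell_j(q)+\omega_{hi}(q).$$
Here the linear forms $\omega_{hi}$ produce the required rankings on the independent queries of $G_j$. As $E$ has rank $n$, any $n$ linear forms are realized by a matrix $W_h$ of rank at most $n$.

For large $\lambda$, the logits of each head are distinct on each example. An example in $G_j$ ranks region $j$ first, in the required orders, so the module returns its label. An example assigned to another module gets the same ranking in every head of this one, so it receives zero. This proves (2).

*Step 4. Counting.* For (a), take $R\ge\max(8,12/\eta)$ and $g=s+1$, so that $\beta=1$. If $c\le1/(2\gamma)$, then $H_0N\le\sqrt m$. Also $m\ge2^{1/c}$. For small $c$, the right side of (2) is therefore at least
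$$Hn\big(1-3/\sqrt m-6/R\big)\ge(1-\eta)Hn.$$

For (b), if $m$ is below an absolute constant, use the first bound of Theorem 2(a) below, whose proof is independent of this step. Otherwise take $R=8$ and
$$g=\min\{s+1,\lfloor(\log m)/2\gamma\rfloor\}\ge1 .$$
Then $H_0N\le\sqrt m$ and $\beta\le2(s+1)/g$. Moreover $\beta N\le2176(s+1)\le n$ for small $c$. Thus (2) is $\Omega(Hn/\beta)=\Omega(Hng/(s+1))$. ∎

### 4.2 Tightness of the logarithmic gain

The converse rests on a statement about one example, with no assumption on its tokens or query.

**Proposition 3.** *Suppose that an example is memorized with $s$ erasures. Keep each token independently with probability $p$. Call the sample successful if it contains tokens $a_1,\dots,a_H$, not necessarily distinct, with*
$$y=\sum_{h=1}^Hv_{h,a_h}. \tag{3}$$
*For hard attention, the failure probability is at most $He^{-p(s+1)}$. In general, if $s\ge4H^3$, it is at most $4H^3p+He^{-ps/4}$.*

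No softmax coefficient appears in (3). Thus a sufficiently robust layer cannot hold a real label in its attention coefficients.

The hard case is short. Except with probability $H(1-p)^{s+1}$, the sample $A$ meets the first $s+1$ tokens of every head. On the cube of supersets of $A$, each head then depends on at most $s$ variables. The limiting output has degree at most $s$ on this cube, and Lemma 1 shows that it equals $y$ at $A$.

The general case is proved in Appendix B. There we show that unsaturated heads cancel in groups outside a small set of tokens, and that a sparse sample avoids this set.

*Proof of Theorem 1(c).* Take any queries and a shared context, with labels that are linearly independent over $\mathbb Q$. The values $v_{hi}$ are the same for all examples. The labels for which a sample $A$ succeeds lie in the rational span of $H|A|$ numbers, so there are at most $H|A|$ of them. If every example succeeds with probability at least $1/2$, taking expectations gives $T\le2Hnp$.

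For $s\ge s_0$, take $p=4\ln(4H)/s$, which makes each failure term at most $1/4$. For hard attention, take $p=\ln(2H)/(s+1)$ if this is at most one. The sample $[n]$ always succeeds for hard attention, which also gives $T\le Hn$. ∎

### 4.3 Comparison with unshared contexts

Without erasures, a shared context is the case in which the rank bound of Mahdavi et al. (2024) is tight. With erasures, other contexts are strictly harder.

**Theorem 2.**

*(a) We always have $C^{\rm hard}\ge\lfloor H/2\rfloor\lfloor n/(2s+2)\rfloor$. As $\min(H,s,n/s)\to\infty$, we have $C^{\rm hard}\ge(1-o(1))Hn/s$.*

*(b) We always have $C^{\rm hard}\le Hn/(s+1)$. If $s\ge s_0$, then $C\le Hn/(s+1-s_0)$.*

The proof is in Appendix C. In the limit of part (a), it follows that $C^{\rm hard}\sim Hn/s$. If also $s/s_0\to\infty$, then $C\sim Hn/s$. Sharing the context is thus worth a factor $\Theta(\log H)$ in this regime.

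### 4.4 Analysis of the conditions

Our upper bounds are proved for every choice of queries. For general softmax patterns they require $s$ to be large relative to $H$, and the value vectors to stay fixed. In this generality neither condition can be dropped.

**Proposition 4.** *Let $n\ge2s+2$. Consider any training set with linearly independent queries that satisfies Assumption 2.*

*(a) If all tokens lie in one $n$-dimensional subspace, then $4s+2$ heads memorize it with $s$ erasures.*

*(b) If the context is shared and the value vectors may diverge along the sequence in Definition 1, then four heads suffice.*

The proof is in Appendix D. Here $T$ can be as large as $d$, so it is not bounded in terms of $H$ and $n$.

## 5 Conclusion and Discussion

Attention heads can decode an erasure code merely by falling back on their next-ranked tokens. With a shared context, the gain over repetition is logarithmic in the number of heads. With worst-case contexts there is no gain.

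Several questions remain. For general softmax patterns we have not determined the capacity when $s<s_0$. The number of erasures that forces (3) lies between about $H/4$ and $O(H^3\log H)$. The constants in Theorem 1(a,b) are very small, so the coding gain is an asymptotic statement. Finally, we studied real labels recovered to arbitrary accuracy by a single attention layer. Classification, a fixed error tolerance, and additional layers may behave differently.

## A Proof of Proposition 2

*Step 1. A decoder is a signed sum of rankings.* Let $a\ne b$ and $\{a,b\}\subseteq S\subseteq[N]$. Let $\pi$ list $[N]\setminus S$, then $a,b$, then the rest. Let $\pi'$ be $\pi$ with $a$ and $b$ exchanged. For every nonempty $B$,
$$\delta_{\pi(B)}-\delta_{\pi'(B)}=(\delta_a-\delta_b)\,\mathbf 1[\{a,b\}\subseteq B\subseteq S].$$
For $B_0\supseteq\{a,b\}$, inclusion–exclusion gives
$$\mathbf 1[B=B_0]=\sum_{\{a,b\}\subseteq S\subseteq B_0}(-1)^{|B_0\setminus S|}\,\mathbf 1[\{a,b\}\subseteq B\subseteq S].$$
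Each $c(B_0)$ is a sum of at most $\Gamma$ vectors $\delta_a-\delta_b$ with $a,b\in B_0$. A minus sign is obtained by exchanging $\pi$ and $\pi'$. Hence at most $\Gamma\sum_{B_0}2^{|B_0|}\le3^N\Gamma$ pairs of rankings give
$$c(B)=\sum_l\big(\delta_{\pi_l(B)}-\delta_{\pi_l'(B)}\big)\quad\text{for all }B. \tag{4}$$
Let $j$ be least with $2^{j-1}\ge3^N\Gamma$. Pad (4) to $2^{j-1}$ terms using pairs of equal rankings.

*Step 2. Sharing the heads.* Put $M=(R+1)j$. Index the vectors $u_I$ by the $j$-subsets $I$ of $[M]$, and the heads by the subsets $J$ of size at most $j$. Then $H_0\le2^M\le(4\cdot3^N\Gamma)^{R+1}$. Since $\binom M{i-1}/\binom Mi\le1/R$ for $1\le i\le j$, we also have $K\ge(1-1/R)H_0$. Define
$$v_J=(-1)^{|J|}\sum_{I\supseteq J}u_I .$$
For a fixed $I$ and $S\subseteq I$,
$$\sum_{J:\,J\cap I=S}v_J=\sum_{I'}u_{I'}\sum_{J\subseteq I',\ J\cap I=S}(-1)^{|J|}=(-1)^{|S|}u_I .$$
Indeed, if $I'\ne I$, toggling an element of $I'\setminus I$ cancels the inner sum.

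So, for every $I$, the heads split into $2^{j-1}$ parts with sum $u_I$ and $2^{j-1}$ parts with sum $-u_I$. This proves (i). Give the ranking $\pi_l$ to all heads of the $l$-th positive part, and $\pi_l'$ to all heads of the $l$-th negative part. Then (4) proves (ii). ∎

## B Proof of Proposition 3

Pass to a subsequence along which all logit differences within each head converge in $[-\infty,\infty]$. Tokens whose limiting difference is finite form a *level* of that head. The levels of a head are linearly ordered by decreasing logit. The finite differences define positive weights $w_{hi}$ within each level.

A level is always understood together with its head. Its *prefix* $D(L)$ is the union of the earlier levels of that head. For nonempty $A\subseteq L$, put
$$m_L(A)=\frac{\sum_{i\in A}w_{hi}v_{hi}}{\sum_{i\in A}w_{hi}} .$$
On any nonempty set $A$, the limiting head outputs $m_L(A\cap L)$, where $L$ is its first level meeting $A$. In this appendix, $f(A)$ denotes the sum of these limits. Thus $f(A)=y$ whenever $|A|\ge n-s$.

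We use two claims, proved in Section B.1.

**Claim 1 (Cancellation outside a small set).** *For each $D\subseteq[n]$ with $|D|\le s-H$, there is $X_D\subseteq[n]\setminus D$ of size at most $2H^2$ with the following property. Let $L_h$ be the first level of head $h$ not contained in $D$. If $\emptyset\ne U\subseteq Y\subseteq[n]\setminus(D\cup X_D)$, then*
$$\sum_{h:\,L_h\cap Y=U}m_{L_h}(A)$$
*is the same for all nonempty $A\subseteq U$.*

Fix one such $X_D$ for every $D$. Given $Y\subseteq[n]$, define a preorder on the levels of all heads by
$$L'\preceq_YL\iff D(L')\subseteq D(L)\ \text{ and }\ (L'\cap Y)\setminus D(L)=L\cap Y .$$
To *split* a level is to replace it by singletons, in increasing order of index.

**Claim 2 (Splitting levels).** *Let $\mathcal L$ be a family of levels that is downward closed under $\preceq_Y$. Suppose that each $L\in\mathcal L$ meets $Y$ and satisfies $|D(L)|\le s-H$ and $X_{D(L)}\cap Y=\emptyset$. Then splitting all levels in $\mathcal L$ leaves $f$ unchanged on nonempty subsets of $Y$.*

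Now let $s\ge4H^3$ and $M=\lfloor s/4\rfloor$, so that $1\le M\le s-H$. Let $A$ be the random sample.

*Step 1. The sample has output $y$.* For each head, let $L_h^*$ be the level with
$$|D(L_h^*)|\le M<|D(L_h^*)|+|L_h^*|.$$
Set $X=\bigcup_hX_{D(L_h^*)}$ and $Y=[n]\setminus X$. Then $|X|\le2H^3$.

Let $\mathcal L$ consist of those $L_h^*$ with $|L_h^*\cap Y|>M$. If $L'\preceq_YL\in\mathcal L$, then $|D(L')|\le M<|L'\cap Y|$, so $L'\in\mathcal L$. By Claim 2, splitting these levels gives a function $f'$ that agrees with $f$ on subsets of $Y$.

Let $B_h$ be the first $M+1$ tokens of head $h$ if its level was split, and let $B_h=D(L_h^*)\cup L_h^*$ otherwise. In both cases $B_h$ is a union of initial levels for $f'$, with $|B_h|\ge M+1$ and $|B_h\cap Y|\le2M$. Except with probability
$$2H^3p+H(1-p)^{M+1}\le 2H^3p+He^{-ps/4},$$
the sample lies in $Y$ and meets every $B_h$.

Suppose that this happens. On the cube $\{A':A\subseteq A'\subseteq Y\}$, each head of $f'$ depends on at most $2M$ variables, so $f'$ has degree at most $2M$. If $|Y\setminus A'|\le2M$, then $f'(A')=f(A')=y$, because $2M+|X|\le s$. Lemma 1 gives $f(A)=f'(A)=y$. Moreover, in each original head, the first level meeting $A$ has a prefix of size at most $M$.

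*Step 2. The output is a sum of values.* Return to the original levels. Call a level $L$ with $|D(L)|\le M$ *bad* if
$$A\cap D(L)=\emptyset,\qquad |A\cap L|\ge2,\qquad A\cap X_{D(L)}\neq\emptyset .$$
In that case, for some $i\in X_{D(L)}$, the three events
$$A\cap D(L)=\emptyset,\qquad i\in A,\qquad A\cap(L\setminus\{i\})\ne\emptyset$$
all occur. They concern disjoint sets of tokens and are independent. Therefore
$$\Pr[L\text{ is bad}]\le2H^2p\,\Pr[L\text{ is the first level of its head meeting }A].$$
Summing over levels and heads, some level is bad with probability at most $2H^3p$.

Suppose that Step 1 succeeds and no level is bad. Let $\mathcal L$ now consist of the levels that are the first of their head to meet $A$ and contain at least two elements of $A$. If $L'\preceq_AL\in\mathcal L$, then $D(L')$ misses $A$ and $L'\cap A=L\cap A$, so $L'\in\mathcal L$.

Claim 2 thus applies with $Y=A$. After splitting, every head selects one token of $A$, and the output is still $y$. This is (3). Adding the failure probabilities completes the proof. ∎

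### B.1 Proof of Claims 1 and 2

*Proof of Claim 1.* Put $S=[n]\setminus D$. For $\mu\in\mathbb R^S$, define
$$P_h(\mu)=\sum_{i\in L_h\cap S}w_{hi}\mu_i,\qquad N_h(\mu)=\sum_{i\in L_h\cap S}w_{hi}v_{hi}\mu_i .$$
Let $\xi(\mu)=(P_h(\mu),N_h(\mu))_{h\in[H]}\in\mathbb R^{2H}$, and write $\xi_i=\xi(\delta_i)$ and $z=\xi(\mathbf 1)$. On $\mathbb R^{2H}$, consider the polynomial
$$Q=\sum_hN_h\prod_{h'\ne h}P_{h'}-y\prod_hP_h,$$
which has degree at most $H$. We have
$$Q\Big(z-\sum_{i\in I}\xi_i\Big)=0\qquad\text{for all }I\subseteq S\text{ with }|I|\le H. \tag{5}$$
If every $L_h$ meets $S\setminus I$, this follows from $f(S\setminus I)=y$. Otherwise $P_h=N_h=0$ for some $h$, and every term of $Q$ vanishes.

Choose disjoint sets $I_1,\dots,I_H$ successively, so that $I_j$ indexes a basis of
$$F_j=\operatorname{span}\{\xi_i:i\in S\setminus(I_1\cup\dots\cup I_{j-1})\}.$$
Then $F_0:=F_1\supseteq F_2\supseteq\dots\supseteq F_H$. Set $X_D=I_1\cup\dots\cup I_{H-1}$, which has at most $2H^2$ elements. We prove by induction on $j=0,\dots,H$ that
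$$\partial_{u_{j+1}}\cdots\partial_{u_H}Q=0\ \text{ on }z+F_j,\qquad\text{for all }u_l\in F_l. \tag{6}$$

By multilinearity, we may take $u_l=\xi_{i_l}$ with $i_l\in I_l$. The derivative in (6) is constant on $z+F_j$. For $j=0$ this holds because $\deg Q\le H$, and for $j\ge1$ it follows from the induction hypothesis. The constant equals the average of the derivative over the points
$$z-\sum_{l>j}\tau_lu_l,\qquad \tau_l\in[0,1],$$
all of which lie in $z+F_j$. This average is an alternating sum of the values of $Q$ at $\tau_l\in\{0,1\}$. The indices $i_l$ are distinct, so those values vanish by (5). This proves (6).

The case $j=H$ says that $Q$ vanishes on $z+F_H$. Let $\mu$ be positive on $Y$ and zero elsewhere. Then $\xi(\mu)\in F_H$, so
$$\sum_h\frac{N_h(\mathbf 1+\tau\mu)}{P_h(\mathbf 1+\tau\mu)}=y\qquad\text{for all }\tau\ge0 .$$
The terms with $L_h\cap Y=\emptyset$ do not depend on $\tau\mu$. Letting $\tau\to\infty$ shows that
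$$\sum_{h:\,L_h\cap Y\ne\emptyset}\frac{N_h(\mu)}{P_h(\mu)}$$
is a constant rational function on $\mathbb R^Y$.

Combine the terms whose denominators are proportional on $\mathbb R^Y$. After clearing denominators, unique factorization shows that each remaining linear denominator divides its own numerator. So each combined term is constant. Proportional denominators have the same support. Summing the combined terms with support $U$, and evaluating at the indicator vector of $A$, proves the claim. ∎

*Proof of Claim 2.* Fix $L\in\mathcal L$, and put $D=D(L)$ and $U=L\cap Y$. The levels $L'\preceq_YL$ are exactly those that are the first of their head not contained in $D$ and that meet $Y\setminus D$ in $U$. By Claim 1, applied to $Y\setminus D$, the sum $\sum_{L'\preceq_YL}m_{L'}$ is constant on nonempty subsets of $U$.

Two levels are equivalent in the preorder exactly when they have the same prefix and the same intersection with $Y$. We show by induction along the preorder that the sum of $m_{L'}$ over each equivalence class in $\mathcal L$ is constant on nonempty subsets of that intersection. Every class strictly below $L$ belongs to $\mathcal L$, and its intersection with $Y$ contains $U$. Subtracting the constants of these classes proves the statement for the class of $L$.

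On a nonempty $A\subseteq Y$, either all levels of a class are the first of their heads to meet $A$, or none is. In the first case, their total on $A\cap L$ equals their total on the single token $\min(A\cap L)$. That is their contribution after splitting. ∎

## C Proof of Theorem 2

**(a)** We make two observations.

First, for $b\le n$, the values of one vector $u$ can be prescribed on $b$ suitable tokens from each of $\lfloor n/b\rfloor$ examples. Indeed, every context has rank $n$, so these tokens can be chosen greedily to be jointly independent.

Second, let $G$ be a group of fewer than $n$ examples. A set of heads can use arbitrary rankings on $G$ while sharing one ranking on each other example. Following Mahdavi et al. (2024), take
$$W_h=W_h^*+\lambda\, a\ell^\top .$$
Here $W_h^*$ has rank at most $|G|$ and gives the desired logits on $G$, which is possible by Assumptions 1 and 2. The vector $\ell$ is orthogonal to the queries of $G$ and to no others. The vector $a$ is chosen so that each $E^{(t)}a$ has distinct entries. Then $W_h$ has rank at most $n$, and any large $\lambda$ works. If the value vectors of these heads sum to zero, they output zero outside $G$ under every erasure.

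For the first bound, give a group of $\lfloor n/(2s+2)\rfloor$ examples to two heads with value vectors $u$ and $-u$. In each example, let $u$ have value $y$ on $s+1$ tokens and value $0$ on another $s+1$ tokens. The first head ranks the former tokens first, and the second head ranks the latter first. Their sum is $y$ after any $s$ erasures.

For the second bound, fix $N,R\ge2$ and put $\beta=\lceil(s+1)/(N-1)\rceil$. Use the module of Proposition 2 with $\Gamma=2\cdot N!$. Each vector $u_\kappa$ serves $\lfloor n/N\beta\rfloor$ examples. In each of them, choose $N$ blocks of $\beta$ tokens and give block $b$ the value $by/N!$.

At least two blocks $a\ne b$ survive any $s$ erasures. The decoder
$$c(B)=\frac{N!}{a-b}(\delta_a-\delta_b),$$
set to zero on singletons, then returns $y$. Once $s\ge H_0$, a module serves fewer than $n$ examples, so the second observation applies. Hence
$$C^{\rm hard}\ge\Big\lfloor\frac H{H_0}\Big\rfloor K\Big\lfloor\frac n{N\beta}\Big\rfloor\ge\Big(1-\frac1R\Big)\Big(1-\frac1N-o(1)\Big)\frac{Hn}s .$$
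Since $N$ and $R$ are arbitrary, the bound follows.

**(b)** Take any queries and set all labels to $1$. Let the tokens lie in $\mathbb R^n\times\{0\}$, with their $Tn^2$ coordinates algebraically independent over $\mathbb Q$. Then Assumption 2 holds, and we may regard each $v_h$ as a vector in $\mathbb R^n$. Suppose that this set is memorized. Put $r=s+1$ for hard attention, and $r=s+1-s_0$ in general.

For each example we select tokens $i_1,\dots,i_r$ as follows. After erasing $i_1,\dots,i_{j-1}$, there is an identity
$$1=\sum_hv_h^\top x_{a_h} \tag{7}$$
involving only the remaining tokens. For hard attention this is immediate. In general, the remaining context tolerates $s_0$ erasures, so Proposition 3 with $p=4\ln(4H)/s_0$ gives (7).

Collect the terms of (7) by token. Some token $i_j$ has a nonzero coefficient vector. Mark a coordinate of $x_{i_j}$ whose coefficient is nonzero.

The $j$-th identity expresses this coordinate rationally in terms of the value vectors, the unmarked coordinates, and the coordinates marked later. By downward induction on $j$, all $Tn^2$ coordinates lie in a field generated by $Hn+Tn^2-Tr$ numbers. Comparing transcendence degrees gives $Tr\le Hn$. ∎

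## D Proof of Proposition 4

In both parts the queries are independent and the tokens span an $n$-dimensional space. Thus arbitrary logits on all examples are realized by matrices of rank at most $n$.

**(a)** Choose two disjoint lists of tokens, $a_0,\dots,a_s$ and $b_0,\dots,b_s$. Choose a generic vector $u$, scaled so that in every example
$$\gamma_{kl}=\frac{y}{u^\top(x_{a_k}-x_{b_l})}$$
satisfies $|\gamma_{kl}|<1/2$ for all $k,l$.

For each $j\in\{-s,\dots,s\}$, use two heads with value vectors $u$ and $-u$. Both give logit $-c(k+j)$ to $a_k$, logit $-cl$ to $b_l$, and logit $-c(2s+1)$ to all other tokens. In the first head, whenever $l-k=j$, add $\ln(\frac12+\gamma_{kl})$ to the logit of $a_k$ and $\ln(\frac12-\gamma_{kl})$ to that of $b_l$.

Let $c\to\infty$, and let $a_k,b_l$ be the first survivors of the two lists. If $j\ne l-k$, the two heads select the same token and cancel. The pair with $j=l-k$ outputs $\gamma_{kl}\,u^\top(x_{a_k}-x_{b_l})=y$.

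**(b)** Put $w_i=\varepsilon^i$. In each example, let $z_i=y$ for $i\le s+1$ and $z_i=0$ otherwise. Use one head with logits $\ln w_i+\kappa z_i/w_i$ and values $w_i/\kappa$. Use another with logits $\ln w_i$ and values $-w_i/\kappa$. The values do not depend on the example.

As $\kappa\to0$, the sum of these heads on $A$ tends to
$$\frac{\sum_Aw_iz_i}{\sum_Aw_i}-\frac{\sum_Aw_i^2}{(\sum_Aw_i)^2}\sum_Az_i .$$
As $\varepsilon\to0$, this tends to $z_{\min A}-\sum_Az_i$. Subtract the same construction with $w_i=\varepsilon^{n+1-i}$. Along a diagonal sequence, the four heads give $z_{\min A}-z_{\max A}$, which equals $y$ whenever $|A|\ge n-s$. ∎

## E Proof of Lemma 2

Put $b=16Rg$ and $N_0=Rb$. Take $N_0$ coordinates and four families of $b$ checks each. Each coordinate joins one uniformly random check in each family, independently.

Consider a set of $j$ coordinates, where $1\le j\le g$. If no check contains exactly one of them, they occupy at most $j/2$ checks in each family. For one family, this has probability at most
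$$\binom b{\lfloor j/2\rfloor}\Big(\frac j{2b}\Big)^j\le\Big(\frac{ej}{2b}\Big)^{j/2}.$$
The probability that such a set exists is therefore at most
$$\sum_{j=1}^g\Big(\frac{eN_0}j\Big)^j\Big(\frac{ej}{2b}\Big)^{2j}\le\sum_{j\ge1}\Big(\frac{e^3}{64}\Big)^j<1 .$$
Fix checks for which there is no such set.

The real vectors whose entries sum to zero on every check form a space of dimension at least $k=N_0-4b$. Hence there is a linear encoder into this space that writes the message on $k$ of the coordinates.

Suppose that at most $g$ coordinates are erased. While any remain unknown, some check contains exactly one unknown coordinate, which equals minus the sum of the others in that check. By induction, the $j$-th recovered coordinate is an integer combination of unerased coordinates with coefficient norm at most $2^{j-1}N_0$ in $\ell_1$.

Finally, append $g+1$ coordinates that are always zero, so that $N=N_0+g+1$. One of them survives. Choose its coefficient to make the coefficient sum zero, which at most doubles the norm. The decoders then have size at most $2^gN$, and $N\le17R^2g$ and $k\ge(1-5/R)N$, as required. ∎
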